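\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\gap}{\mathrm{gap}^L_{\M}}
\newcommand{\algo}{\textsc{Bdca}}

\title{A Pathwise Proof of the Convergence Rate of the\\
Randomized Block Coordinate DC Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maskan, Halvachi, Sra and Yurtsever proved that the randomized block
coordinate DC algorithm, run for $K$ iterations on $n$ blocks, reaches an
expected stationarity gap of at most $n/K$ times the initial suboptimality.
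We give a shorter proof. It establishes a deterministic inequality for every
sequence of blocks and then takes a single expectation. With one more line,
the factor improves to $n/(K+n-1)$, which is the best possible for all $n$
and $K$.
\end{abstract}

\section{Introduction}

A Difference of Convex (DC) program asks for the minimum of one convex
function less another. We consider DC programs of the form
\begin{equation}\label{eq:main}
  \min_{\bm x\in\M}~\phi(\bm x):=f(\bm x)+g(\bm x)-h(\bm x).
\end{equation}
Here $\M\subseteq\R^m$ is closed and convex, $f,g,h:\M\to\R$ are convex and
lower semicontinuous, and the optimal value $\phi^\star$ is finite. The
gradient of $f$ is $L$-Lipschitz for some $L\ge0$, while $g$ and $h$ may be
nonsmooth. Both $g$ and $\M$ split over $n$ blocks of coordinates.

At an iterate $\bm x^k$, the DC algorithm (DCA) \cite{TS86} picks
$\bm v^k\in\partial h(\bm x^k)$ and minimizes the surrogate
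\begin{equation}\label{eq:surrogate}
  \hat\phi(\bm x,\bm x^k):=f(\bm x)+g(\bm x)-h(\bm x^k)
  -\ip{\bm v^k}{\bm x-\bm x^k}.
\end{equation}
Maskan et al.~\cite{MHSY} introduced the Block Coordinate DC Algorithm
(\algo), which minimizes \eqref{eq:surrogate} over just one randomly chosen
block. Their main theorem gives the rate $n/K$ for a gap function that
measures stationarity. This note makes two contributions.
\begin{itemize}
\item We give a shorter, self-contained proof of that theorem, with the same
hypotheses and constant, for differentiable and non-differentiable $h$ at
once (Theorem~\ref{thm:main}). Each block has a share of the gap, and a step
lowers $\phi$ by at least the share of the block it updates. Hence the shares
collected along any run add up to at most $\phi(\bm x^1)-\phi^\star$.
Randomness is needed only in the last line.
\item As a by-product, we determine the exact worst-case factor,
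$n/(K+n-1)$ (Theorem~\ref{thm:sharp}). The proof of Theorem~\ref{thm:main}
does not depend on this part.
\end{itemize}

\section{Related Work}

\subsection{Related Work on BDCA and DCA}

The algorithm, the gap function and Theorem~\ref{thm:main} are due to Maskan
et al.~\cite{MHSY}. Their proof is already elementary, and ours starts from
the same two textbook inequalities. The saving lies in the steps between
these inequalities and the conclusion; see Remark~\ref{rem:compare}.

Deng and Lan~\cite{DL} had earlier obtained an $O(n/K)$ rate for a
coordinate method for DC problems that also linearizes $f$. Fatemi et
al.~\cite{FMYS} prove $O(n/K)$ rates when the DC decomposition may vary with
the block. For unconstrained DCA without blocks, Gratton and Toint~\cite{GT}
give a simple complexity proof in terms of the gradient norm, and
Abbaszadehpeivasti et al.~\cite{AKZ} derive tight rates by performance
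estimation. Theorem~\ref{thm:sharp} carries two ideas of the latter paper
over to $n$ blocks: bounding $\phi^\star$ by minimizing an upper model at the
last iterate (their Lemma~2.1), and proving tightness with a piecewise affine
$h$ (their Example~3.1).

\subsection{Other Work on Block Coordinate Methods}

Splitting the decrease of a separable upper model among the blocks is a
standard idea for proximal coordinate descent, where $h=0$ and each step
minimizes that model. It is used by Richt\'arik and Tak\'a\v{c}~\cite{RT} and
by Karimi et al.~\cite[Appendix~H]{KNS}; Mairal~\cite{Mairal} treats general
separable surrogates. Closest to our argument are two works on such proximal
methods. Csiba and Richt\'arik~\cite[Lemma~13]{CR} bound the progress of one
step, for an arbitrary choice of block, through two ratios called the forcing
and proportion functions. Yang~\cite[Theorem~6]{Yang} sums the model
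decreases of the sampled blocks along each run, on the way to almost sure
convergence. The numbers $\gamma_i^k$ below are the DC counterparts of these
blockwise model decreases, and we claim no novelty for that device. Our use
of it needs no ratios, proximal points or optimality conditions.

\section{Block Coordinate DCA}

Write $\bm x=(x_1,\dots,x_n)$ for the blocks of a vector and $\nabla_i f$ for
the $i$th block of $\nabla f$. Separability means that
\[
  \M=\M_1\times\dots\times\M_n
  \qquad\text{and}\qquad
  g(\bm x)=\sum_{i=1}^n g_i(x_i).
\]
For differentiable $h$, read $\partial h(\bm y)$ as $\{\nabla h(\bm y)\}$.
We use two facts, valid for $\bm x,\bm y\in\M$ and
$\bm v\in\partial h(\bm y)$:
\begin{align}
  h(\bm x)&\ge h(\bm y)+\ip{\bm v}{\bm x-\bm y},\label{eq:h}\\
  f(\bm x)&\le f(\bm y)+\ip{\nabla f(\bm y)}{\bm x-\bm y}
  +\tfrac L2\norm{\bm x-\bm y}^2.\label{eq:f}
\end{align}
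The first is the subgradient inequality. The second follows by integrating
$\ip{\nabla f(\bm y+s(\bm x-\bm y))-\nabla f(\bm y)}{\bm x-\bm y}
\le Ls\norm{\bm x-\bm y}^2$ over $s\in[0,1]$.

Algorithm~\ref{alg} states the method. As in \cite{MHSY}, the subgradients
and minimizers it calls for are taken to exist, and $\bm v^k$ is selected
before $i_k$ is drawn.

\begin{algorithm}[ht]
\caption{\algo{} \cite{MHSY}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\bm x^1\in\M$ and an integer $K\ge1$.
\FOR{$k=1,\dots,K$}
  \STATE Pick $\bm v^k\in\partial h(\bm x^k)$.
  \STATE Draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
  \STATE Let $\bm x^{k+1}$ minimize $\hat\phi(\cdot,\bm x^k)$ over
  $S_k:=\{\bm x\in\M: x_i=x_i^k\text{ for all }i\ne i_k\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantees}

\begin{definition}[\cite{MHSY}]\label{def:gap}
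The gap at $\bm y\in\M$ is
\[
  \gap(\bm y):=\sup_{\bm x\in\M}\ \inf_{\bm v\in\partial h(\bm y)}
  \Big\{\ip{\nabla f(\bm y)-\bm v}{\bm y-\bm x}+g(\bm y)-g(\bm x)
  -\tfrac L2\norm{\bm x-\bm y}^2\Big\}.
\]
\end{definition}

Maskan et al.\ show that the gap vanishes exactly at the critical points of
\eqref{eq:main}. This explains the interest of their theorem, but it is not
used below.

\begin{theorem}[\cite{MHSY}]\label{thm:main}
The iterates of \algo{} satisfy
\[
  \min_{1\le k\le K}\E\big[\gap(\bm x^k)\big]
  \le\frac nK\big(\phi(\bm x^1)-\phi^\star\big).
\]
\end{theorem}

\begin{proof}
For $\bm y=\bm x^k$ and $\bm v=\bm v^k$, the expression in braces in
Definition~\ref{def:gap} is $\sum_i b_i^k(x_i)$, where
\[
  b_i^k(t):=\ip{\nabla_i f(\bm x^k)-v_i^k}{x_i^k-t}
  +g_i(x_i^k)-g_i(t)-\tfrac L2\norm{t-x_i^k}^2 .
\]
Thus $\gap(\bm x^k)\le\sum_i\gamma_i^k$, with
$\gamma_i^k:=\sup_{\M_i}b_i^k\ge b_i^k(x_i^k)=0$. By \eqref{eq:h} and
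\eqref{eq:f},
\begin{equation}\label{eq:sandwich}
  \phi(\bm x)\le\hat\phi(\bm x,\bm x^k)
  \le\phi(\bm x^k)-\sum_{i=1}^n b_i^k(x_i)
  \qquad\text{for all }\bm x\in\M.
\end{equation}
On $S_k$ the terms with $i\ne i_k$ vanish, so
\begin{equation}\label{eq:step}
  \phi(\bm x^{k+1})\le\min_{\bm x\in S_k}\hat\phi(\bm x,\bm x^k)
  \le\phi(\bm x^k)-\gamma_{i_k}^k .
\end{equation}
Hence $\sum_{k=1}^K\gamma_{i_k}^k\le\phi(\bm x^1)-\phi^\star$ on every run.
Since $i_k$ is uniform and independent of $(\gamma_1^k,\dots,\gamma_n^k)$,
\[
  K\min_{1\le k\le K}\E\big[\gap(\bm x^k)\big]
  \le\E\Big[\sum_{k=1}^K\sum_{i=1}^n\gamma_i^k\Big]
  =n\,\E\Big[\sum_{k=1}^K\gamma_{i_k}^k\Big]
  \le n\big(\phi(\bm x^1)-\phi^\star\big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:compare}
The proof in \cite{MHSY} expands the block-restricted surrogate at a free
test point, rearranges, and applies smoothness. It then takes a conditional
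expectation with the test point held fixed, reassembles the blocks, maximizes
over the test point, takes a second expectation, and telescopes.
Non-differentiable $h$ is covered afterwards by a substitution in that
argument. Here the test point is eliminated at once, by minimizing
\eqref{eq:sandwich}. No inequality with a free variable has to pass through
an expectation, there is no recursion in conditional expectations, and one
argument serves for all $h$. Everything up to the last display holds for any
order of the blocks, random or not.
\end{remark}

\begin{remark}
The quadratic in \eqref{eq:f} matters only because it splits over the blocks
and each piece vanishes at $x_i=y_i$. Suppose that \eqref{eq:f} holds with
$\sum_i d_i(x_i,y_i)$ in its place, where $d_i(y_i,y_i)=0$. Then the same
proof bounds the gap defined with that sum. For separable kernels, this gives
the Bregman extension anticipated in \cite[Section~4]{MHSY}.
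\end{remark}

\subsection{The Exact Worst-Case Rate}

At the last iterate we are free to minimize \eqref{eq:sandwich} over all
blocks, since only a comparison with $\phi^\star$ is needed. This is worth
$n-1$ extra iterations.

\begin{theorem}\label{thm:sharp}
The iterates of \algo{} satisfy
\[
  \min_{1\le k\le K}\E\big[\gap(\bm x^k)\big]
  \le\frac{n}{K+n-1}\big(\phi(\bm x^1)-\phi^\star\big).
\]
For every $n,K\ge1$ and $L>0$, no smaller factor is valid for all instances
of \eqref{eq:main}.
\end{theorem}

\begin{proof}
Taking the infimum over $\M$ in \eqref{eq:sandwich} with $k=K$ gives
$\phi^\star\le\phi(\bm x^K)-\sum_i\gamma_i^K$. Adding \eqref{eq:step} for
$k<K$, we obtain
\[
  \sum_{k=1}^{K-1}\gamma_{i_k}^k+\sum_{i=1}^n\gamma_i^K
  \le\phi(\bm x^1)-\phi^\star .
\]
As in the previous proof, the left side has expectation at least
$\big(\frac{K-1}{n}+1\big)\min_k\E[\gap(\bm x^k)]$. This proves the bound.

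For optimality we may take $L=2$, by scaling the objective. Let $\M=\R^n$
with scalar blocks, $g=0$, $f(\bm x)=\norm{\bm x}^2$ and $\bm x^1=\bm 0$.
Fix $\theta\in(1,3)$, write $\bm 1=(1,\dots,1)$, and let $Z$ be the finite
set of nonnegative integer vectors with coordinate sum at most $K-1$. Put
\[
  q_{\bm z}(\bm x):=\norm{\bm x-\bm z-\bm 1}^2-\theta\sum_{i=1}^n z_i,
  \qquad
  h:=\max_{\bm z\in Z}\,(f-q_{\bm z}).
\]
Each $f-q_{\bm z}$ is affine, so $h$ is convex. Moreover
$\phi=\min_{\bm z\in Z}q_{\bm z}$, whose minimum value is
$\phi^\star=-\theta(K-1)$. For distinct $\bm y,\bm z\in Z$ and
$\bm d=\bm y-\bm z$,
\[
  q_{\bm z}(\bm y)-q_{\bm y}(\bm y)=\sum_{i=1}^n d_i\,(d_i+\theta-2)>0,
\]
because the $d_i$ are integers, not all zero, and $|\theta-2|<1$. So
$h=f-q_{\bm y}$ near each $\bm y\in Z$. In particular $\phi(\bm 0)=n$, the
function $h$ is differentiable at $\bm y$ with
$\nabla h(\bm y)=2(\bm y+\bm 1)$, and the surrogate at $\bm y$ is
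$q_{\bm y}$. A step from $\bm y$ therefore adds $1$ to the sampled
coordinate, so $\bm x^1,\dots,\bm x^K\in Z$ on every run. At each
$\bm y\in Z$,
\[
  \gap(\bm y)=\max_{\bm x\in\R^n}
  \big\{2\ip{\bm 1}{\bm x-\bm y}-\norm{\bm x-\bm y}^2\big\}=n .
\]
Since $\phi(\bm x^1)-\phi^\star=n+\theta(K-1)$, any valid factor is at least
$n/(n+\theta(K-1))$. Now let $\theta\downarrow1$.
\end{proof}

\begin{remark}
If $\M=\R^m$, $g=0$, $L>0$ and $h$ is differentiable, then
$\gap(\bm y)=\norm{\nabla\phi(\bm y)}^2/(2L)$. This is the setting of the
Block EM method of \cite[Section~4]{MHSY}. Theorem~\ref{thm:sharp} thus
lowers the factor $2nL/K$ in its bound on the expected squared gradient norm
to $2nL/(K+n-1)$.
\end{remark}

\section{Conclusions}

The $n/K$ rate of \algo{} follows from the two-sided bound
\eqref{eq:sandwich} on the DCA surrogate: minimize it over the sampled block,
sum along the run, and average once. Minimizing it over all blocks at the
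last iterate gives the exact worst-case factor $n/(K+n-1)$.

\end{document}
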